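# Common Bonus Pools and Exact Equilibrium in Interacting Principal–Agent Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several principals design mechanisms for competing teams whose members have private types and take hidden actions. Myerson (1982) showed that games among principals may have no equilibrium. We identify a feature of incentive pay that guarantees one.

Members are risk neutral, have independent types and a costless option, and bear costs that do not depend on their teammates. Pay may rise or fall with team winnings, and realized contracts are not disclosed before members act. The principal's cost of putting money at stake grows like a power greater than one. Either fines can be enforced at finite cost or types are finite.

If the cost of the stakes depends only on their sum, as when bonuses come from a common pool, then an exact principals' equilibrium exists for every continuous technology. Teams may be of any size, and types and actions range over compact metric spaces. Among symmetric convex costs the converse also holds: every other cost admits a game without equilibrium. We also extend the exact existence theorem of Roberson (2026), for contests with a hard budget, no hidden actions and a profitable pooling output, to teams of any size.

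## 1 Introduction

A firm that competes for a contract must learn what its employees can do and induce them to work. The pay scheme that achieves this depends on how rival firms have organized themselves. Myerson (1982) modeled this situation as a game in which each principal chooses a best mechanism among those that are incentive compatible against the others' choices. He found that equilibrium can fail to exist, because a slight change by a rival can destroy a principal's best mechanism and leave no good substitute.

Roberson (2026) returns to this problem with team production in view. His general theorem gives an equilibrium in which agents tolerate a small positive regret. His exact theorem covers a concave contest with one member per team, scalar types and no hidden action. This leaves open the case that motivates the model: exact equilibrium among teams that face both adverse selection and moral hazard.

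We answer this question for risk-neutral teams with independent types. Each member receives a salary and a stake in a measure of performance. His cost depends on his own type and choices and on the rival teams, and he has a costless option. Pay can be tied to winnings in either direction. As in Myerson's model, a member sees only his own instructions before acting. The principal bears a superlinear, polynomial cost $\Psi(b_1,\dots,b_n)$ of the stakes. Liability may be unlimited or costly to enforce, and it may be strictly limited when types are finite.

Theorem 1 shows that an exact equilibrium exists whenever $\Psi$ depends only on $b_1+\dots+b_n$. The technology need only be continuous. No concavity, monotonicity, single crossing or statistical identification is assumed. Theorem 2 shows that every other symmetric convex $\Psi$ fails for some technology. Within that class, a common pool is therefore necessary and sufficient for existence in all environments.

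The usual fixed-point argument requires the feasible mechanisms to vary continuously with the rivals' choices, and here they need not. We prove instead that each principal's optimal *payoff* varies continuously. The difficulty is that a repair of one member's incentives changes his behavior and so disturbs his teammates' incentives. We control this feedback in the dual of the principal's problem, by running the members' deviations as Markov processes on widely separated time scales. The argument works because a common pool can be given in secret to a single member at no extra cost.

A separate, shorter argument gives Theorem 3. It settles the extension proposed by Roberson: his contest has an exact equilibrium with any number of members per team, provided that a profitable pooling output exists.

Section 2 reviews earlier work and Section 3 gives an example. Sections 4 and 5 set out the model and assumptions. Section 6 states the main results, Section 7 treats hard budgets, and Section 8 concludes. Appendix A proves Theorem 1, and Appendix B proves the remaining results.

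## 2 Related Literature

One response to Myerson's example is to weaken the solution concept. Myerson's quasi-equilibrium disregards fragile deviations by principals. Attar, Campioni and Piaser (2023) and Forges, Koessler and Salamanca (2024) use perfect Bayesian equilibrium, in which a deviating principal may face unfavorable continuation play. Roberson (2026) relaxes the agents' constraints. We keep Myerson's original concept and add participation constraints.

Our treatment of mechanisms as probability laws, of null reports and of continuous action rules follows Kadan, Reny and Swinkels (2017) and Roberson. The former also obtain compactness from a superlinear cost of rewards. Roberson's general model and ours are not nested. His allows correlated types and general preferences, while ours allows unbounded pay and keeps realized contracts confidential.

A second literature converts approximate incentives into exact ones by means of money. With one agent, it suffices to give him a small share of profit (Madarász and Prat, 2017; Dütting, Roughgarden and Talgam-Cohen, 2021; Hart and Nisan, 2025). With several independent agents and no hidden actions, one can preserve each agent's distribution of reports, so that the others are undisturbed (Daskalakis and Weinberg, 2012; Cai, Oikonomou, Velegkas and Zhao, 2021). That device is unavailable for hidden actions, which enter teammates' pay directly.

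A third literature concerns a single team (Holmström, 1982; McAfee and McMillan, 1991). Legros and Matthews (1993) and Vislie (1994) observed that a weakest-link technology escapes Holmström's free-riding result. Our main counterexample builds on this observation. Rahman and Obara (2010) and Rahman (2012) show the power of pay that depends on secret recommendations, including the secret appointment of a residual claimant. Cacciamani, Bernasconi, Castiglioni and Gatti (2024) show that an optimal contract of this kind need not exist when stakes are free. Some cost or bound on stakes is thus needed even with one principal.

Reading incentive multipliers as Markov chains goes back to Hart and Schmeidler (1989), Nau and McCardle (1990) and Myerson (1997), who use stationary distributions. We use the behavior of the chains over short times, together with a square-function inequality of the kind proved by Jones, Ostrovskii and Rosenblatt (1996).

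## 3 A Weakest-Link Example

This section is informal. Appendix B proves the nonexistence claim in general form.

Team 1 has two members, who choose hidden efforts $a_i\in[0,1]$ at cost $a_i/4$. A rival principal chooses $y\in[0,1]$. Team 1 wins a unit prize with probability

$$\sigma(a,y)=\Big(\tfrac12a_1^{-1/y}+\tfrac12a_2^{-1/y}\Big)^{-y},$$

which extends continuously to $\min\{a_1,a_2\}$ at $y=0$. The rival wants $y$ to equal the expected value of $\min\{a_1,a_2\}$.

Suppose first that bonuses $b_1,b_2$ carry a financing cost $3(b_1^2+b_2^2)$. At $y=0$ each member is pivotal. Bonuses of $1/4$ sustain full effort and leave the principal $1/8$. At any $y>0$ the technology is smooth, and the two marginal products sum to one at equal efforts. Effort then needs bonuses of about $1/2$, which are too expensive. So the team works if $y=0$ and is idle if $y>0$. Given the rival's objective, there is no equilibrium.

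Now let the financing cost be $\tfrac32(b_1+b_2)^2$. The same contract still earns $1/8$ at $y=0$. For small $y>0$, take a long ladder of effort levels near one and place the members at random on adjacent rungs. Tell each only his own rung, and give a bonus of $1/2$ to the lower member alone. A member on an interior rung is the weakest link with probability $1/2$, so his expected marginal reward is again about $1/4$. The total bonus is unchanged, and the end rungs are rare. This suggests that the principal's payoff no longer jumps at $y=0$.

## 4 Model

### 4.1 Primitive Spaces

There are $N$ teams, indexed by $j$, with $n$ members each, indexed by $i$. Member $(i,j)$ has a private type in $T$, is assigned an enforceable task in $Y$, and takes a hidden action in $A$. Write $x_{i,j}=(t_{i,j},y_{i,j},a_{i,j})\in X:=T\times Y\times A$. Let $\mathbf x\in X^{nN}$ be the full profile and $\mathbf x_{-j}$ that of the other teams.

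Team $j$'s expected winnings are $V\sigma_j(\mathbf x)$, where $V>0$ and $0\le\sigma_j\le1$. The shares $\sigma_j$ need not sum to one. Member $(i,j)$ bears a cost $c_{i,j}(x_{i,j},\mathbf x_{-j})$.

### 4.2 Contracts and Payoffs

A *performance measure* is a verifiable score in $[0,1]$, which we identify with its expected value $f(\mathbf x)$. Let $F_j$ be the set of measures available to team $j$. A *contract* consists of a salary $w\in\mathbb R$, a stake $b\ge0$ and a measure $f\in F_j$. When team $j$'s contracts are $(w_i,b_i,f_i)_{i\le n}$, payoffs are

$$u_{i,j}=w_i+b_if_i(\mathbf x)-c_{i,j},\qquad
\pi_j=V\sigma_j(\mathbf x)-\sum_i\big(w_i+b_if_i(\mathbf x)+\lambda w_i^-\big)-\Psi(b_1,\dots,b_n).$$

Here $w^-=\max\{-w,0\}$, and $\lambda\in[0,\infty]$ is the unit cost of enforcing a fine. Liability is unlimited if $\lambda=0$. The case $\lambda=\infty$ means that salaries must be nonnegative, and the term $\lambda w_i^-$ is then zero. We call $B=\sum_ib_i$ the *pool*.

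### 4.3 Timing

Each principal commits to a mechanism, which her own team observes. Members learn their types and either leave with utility zero or send a private report. The mechanism draws tasks, recommended actions and contracts, independently of the other teams' mechanisms. Each member sees his own task and recommendation, and then acts. He knows the rule that sets his contract, but he does not see its realization before acting.

### 4.4 Principals' Problems

A *mechanism* $m_j$ is a probability law on $(X\times\mathbb R\times\mathbb R_+\times F_j)^n$ whose type marginal is the team's prior and under which the salaries and $\Psi$ are integrable. Conditioning on types recovers the response to reports. Let $\Pi_j(m_j,m_{-j})$ be the principal's expected payoff under honest and obedient play.

Fix $m_{-j}$, integrate out the rivals, and drop the index $j$. Let $U_i(t)=E[u_i\mid t_i=t]$. An *action rule* is a Borel kernel $\alpha$ from $Y\times A$ to $A$. With independent types, a member of type $t$ who reports $r$ and uses $\alpha$ obtains

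$$D_i^\alpha(t,r)=E\Big[w_i+\int_A\big(b_if_i((t,y_i,a),x_{-i})-c_i(t,y_i,a)\big)\,\alpha(da\mid y_i,a_i)\ \Big|\ t_i=r\Big].$$

Put $D_i=\sup_\alpha D_i^\alpha$. The mechanism is *feasible* against $m_{-j}$ if, for every $i$,

$$U_i(t)\ge\max\{0,D_i(t,r)\}\quad\text{for almost every pair }(t,r).\tag{1}$$

Ignoring null sets of reports loses nothing. A feasible mechanism has a version in which almost every type gains from no report and action rule whatever (Remark 1 in Appendix A).

Let $\operatorname{val}_j(m_{-j})$ be the supremum of $\Pi_j$ over all feasible mechanisms.

**Definition.** A profile $(m_1,\dots,m_N)$ is an *exact principals' equilibrium* if each $m_j$ is feasible against $m_{-j}$ and attains $\operatorname{val}_j(m_{-j})$.

## 5 Assumptions and Strategy Spaces

**Assumption 1 (Spaces and types).** $T$, $Y$ and $A$ are compact metric spaces. All types are independent, with laws $H_{i,j}$.

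**Assumption 2 (Private costs).** Each $c_{i,j}(x_{i,j},\mathbf x_{-j})$ is continuous, with values in $[0,\bar c]$. Each member has a task and an action at which his cost is identically zero.

**Assumption 3 (Contractible winnings).** $F_j$ is a compact subset of $C(X^{nN},[0,1])$ in the uniform norm. It contains $\sigma_j$, and it contains $1-f$ whenever it contains $f$.

The smallest such set, $\{\sigma_j,1-\sigma_j\}$, gives contracts that are affine in winnings. Alternatively, suppose that the team observes a finite signal that determines its winnings and has continuous probabilities. Then $F_j$ may consist of all scores based on that signal. Every wage schedule is available, with stake equal to its range.

**Assumption 4 (Cost of stakes).** $\Psi$ is continuous and nondecreasing, with $\Psi(0)=0$. For some $p>1$ and $C_0>0$,

$$B^p/C_0-C_0\le\Psi(b)\le C_0(1+B^p).$$

We call $\Psi$ *pooled* if $\Psi(b)=\psi(B)$ for some function $\psi$. An example is $\psi(B)=k\max\{B-V,0\}^2$ with $k>0$. The principal may then share the prize freely and pays for any promise beyond it.

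**Assumption 5 (Liability).** Either $\lambda<\infty$ or $T$ is finite.

The *idle mechanism* assigns the costless tasks and actions and pays nothing. It is always feasible. Moreover, every mechanism satisfies

$$\Pi=E\Big[V\sigma-\sum_i(c_i+\lambda w_i^-)-\Psi(b)\Big]-\sum_iEu_i.\tag{2}$$

Hence $0\le\operatorname{val}_j\le V$.

Let $M_j$ be the set of mechanisms with $E\Psi(b)\le V+n$ and $-1-b_i\le w_i\le V+n+\bar c$ almost surely. This set is convex, tight and narrowly closed, so it is compact and metrizable. Stakes and salaries are uniformly integrable over $M_j$, because $p>1$. Principals are not confined to $M_j$, but Lemma 1 shows that it always contains a best response.

## 6 Equilibrium Existence

**Theorem 1 (Existence).** *Under Assumptions 1–5, if $\Psi$ is pooled, then an exact principals' equilibrium exists.*

The feasible set need not be lower hemicontinuous under these assumptions. An action that affects no performance measure and costs $y$, where $y\ge0$ is a rival's task, can be recommended only at $y=0$. The theorem rests instead on the following result.

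**Proposition 1 (Continuity of the value).** *Under the hypotheses of Theorem 1, $\operatorname{val}_j$ is continuous on $M_{-j}=\prod_{k\ne j}M_k$.*

The main task is to exclude a sudden fall in the value. Duality certifies a low value by multipliers on the incentive constraints. These multipliers may be arbitrarily large, so they say nothing directly about a mechanism that is only nearly feasible. We turn member $i$'s multipliers into the generator of a process of repeated deviations. Running it for time $\tau$ gives a deviation with the bounded multiplier $1/\tau$.

If all members deviate for the same length of time, they disturb each other's incentives at first order. We therefore give the whole pool to member $k$ with probability $b_k/B$. He deviates for time $\tau$, and the others for a much shorter time. The errors caused by these unequal times vanish when we average over many values of $\tau$.

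The common pool is also necessary.

**Theorem 2 (Necessity).** *Let $n\ge2$ and $\lambda\in[0,\infty]$. Let $\Psi$ satisfy Assumption 4 and be symmetric and convex, but not pooled. Then some two-team game satisfying Assumptions 1–5, without private information, has no exact principals' equilibrium.*

**Corollary.** *A symmetric convex $\Psi$ satisfying Assumption 4 yields an exact equilibrium in every game satisfying Assumptions 1–5 if and only if it is pooled.*

Four other features of the model cannot be dropped.

**Proposition 2.** *The conclusion of Theorem 1 can fail after any one of the following changes:*

*(a) members observe the realized stakes before acting;*

*(b) the pool is subject to a hard cap;*

*(c) $F_j$ need not contain $\sigma_j$;*

*(d) $F_j$ need not be closed under $f\mapsto1-f$.*

By part (a), a rule requiring disclosure of incentive pay can by itself remove every equilibrium.

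## 7 Contests with a Hard Budget

The example behind Proposition 2(b) has a hidden action, whereas Roberson's contest has none. Its version with several members is as follows.

Assumption 1 holds and $A$ is a singleton. Each $\sigma_j$ is a continuous function of the tasks, which are now outputs. Each $c_{i,j}\ge0$ is a continuous function of the member's own type and output. Members are paid only through shares of realized winnings. Thus $w_i=0$, $f_i=\sigma_j$ and $B\le V$, and there is no financing cost. A *profitable pooling output* for team $j$ is a vector $y_j^*\in Y^n$ such that

$$V\sigma_j(y_j^*,y_{-j})>\sum_i\max_tc_{i,j}(t,y^*_{i,j})\quad\text{for all }y_{-j}.\tag{3}$$

**Theorem 3.** *In this contest, if every team has a profitable pooling output, then an exact principals' equilibrium exists.*

For $n=1$ this contains the existence statement in Roberson's Theorem 2, without its shape restrictions. He points to the joint delivery of several interim rewards as the obstacle when $n>1$. Our proof avoids characterizing the deliverable rewards. It uses the pooling output with small probability to restore every interim reward exactly.

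## 8 Conclusion

For risk-neutral teams with private costs and contractible winnings, existence of equilibrium depends on how incentive pay is financed. Under Assumptions 1–5, a confidentially divided common pool gives an exact equilibrium for every continuous technology, and no other symmetric convex cost of stakes does so.

We have not treated correlated types or risk-averse members. Theorem 1 also leaves open strict limited liability with infinitely many types. In that case the proof lacks the uniform bound $G$ of Lemma 2.

## Appendix A. Proof of the Existence Theorem

We work with one team and drop its index. After the rivals are integrated out, the measures $f$ and costs $c_i$ are functions of $x\in X^n$ and $x_i\in X$. Let $d(m_{-j},m'_{-j})$ be the largest uniform distance between the two versions of any such function. Write $H=\bigotimes_iH_i$.

### A.1 Finite Families of Constraints

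Let $\alpha_1,\alpha_2,\dots$ be dense in the space of continuous maps from $Y\times A$ to the probability measures on $A$. By Lusin's theorem and Dugundji's extension theorem, any action rule agrees with a continuous one outside a set of arbitrarily small probability under the law of $(y_i,a_i)$ given $t_i=r$. Dominated convergence then gives $D_i(t,r)=\sup_lD_i^{\alpha_l}(t,r)$ for all $t$ and almost all $r$.

**Remark 1.** The map $r\mapsto D_i(\cdot,r)$ is defined almost everywhere and is measurable into the separable space $C(T)$. Under (1), for almost every $t$ the closed set $\{g:g(t)\le U_i(t)\}$ has full measure under the law of this map, so it contains the support of that law. Hence, for almost every $t$, inequality (1) holds for *every* $r$ in one fixed set of full measure. Redirecting all other reports to a report in this set gives the version described in Section 4.4.

Take successively finer finite Borel partitions $\mathcal T_\nu$ of $T$ with mesh tending to zero. If $T$ is finite, use singletons. The *gains of level $\nu$* are

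$$-E[u_i\mid t_i\in\Theta]\qquad\text{and}\qquad
\frac{1}{H_i(\Theta)H_i(\Theta')}\int_\Theta\int_{\Theta'}D_i^{\alpha_l}(t,r)\,H_i(dr)H_i(dt)-E[u_i\mid t_i\in\Theta],$$

where $i\le n$, $l\le\nu$, and $\Theta,\Theta'\in\mathcal T_\nu$ have positive probability. Gains are affine in the team's mechanism. Each gain is an average of gains of any higher level. Since the partitions generate the Borel sets, a mechanism is feasible exactly when all its gains are nonpositive.

**Lemma 1.** *(a) On $\prod_kM_k$, every gain is continuous and $\Pi_j$ is upper semicontinuous. If $m_{-j}^\nu\to m_{-j}$ in $M_{-j}$, then $d(m^\nu_{-j},m_{-j})\to0$.*

*(b) Fix $m_{-j}\in M_{-j}$. Let $m^\nu$ be mechanisms with $\Pi(m^\nu)\ge0$ whose gains of level $\nu$ are at most $1/\nu$. Then some feasible $m\in M_j$ satisfies $\Pi(m)\ge\limsup_\nu\Pi(m^\nu)$. In particular, $\operatorname{val}_j(m_{-j})$ is attained in $M_j$.*

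*Proof.* (a) A gain is a linear combination of integrals against $H_i\otimes m_1\otimes\dots\otimes m_N$. Each integrand is the indicator of a set of types times a continuous function of at most linear growth in $(w_i,b_i)$. The type marginals are fixed and $(w_i,b_i)$ is uniformly integrable. We can therefore replace the indicator by a continuous function, and truncate the other factor, with uniformly small error. This proves continuity.

The same argument applies to every term of $\Pi_j$ except $-E\Psi$, which is upper semicontinuous because $\Psi\ge0$. Finally, the functions $f(x_j,\cdot)$ and $c_{i,j}(x_{i,j},\cdot)$ form a compact family of continuous functions of $\mathbf x_{-j}$. Narrow convergence is uniform over such a family.

(b) We have $Eu_i\ge-1$ under $m^\nu$, so (2) gives $E\Psi\le V+n$ and $Eu_i\le V+n-1$. Let $\bar w_i(\Theta)$ be the mean salary on a cell of $\mathcal T_\nu$. The first kind of gain gives $\bar w_i(\Theta)\ge-E[1+b_i\mid t_i\in\Theta]$. Averaging the second kind over $\Theta$ gives $\bar w_i(\Theta')-\bar c-Eu_i\le1$. Hence $\bar w_i(\Theta')\le V+n+\bar c$.

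On each cell replace $w_i$ by $\bar w_i(\Theta)$ if this is nonnegative, and otherwise by

$$\bar w_i(\Theta)\,\frac{1+b_i}{E[1+b_i\mid t_i\in\Theta]}.$$

Cell means are preserved, so the gains of level $\nu$ are unchanged. The expectation of $w_i^-$ does not rise, so $\Pi$ does not fall. The new mechanism lies in $M_j$. Take a convergent subsequence along which the original payoffs tend to their upper limit, and apply (a). ∎

### A.2 Deviations as Operators

Consider the following strategy for member $i$. Type $t$ is honest and obedient with probability $\zeta(t)$. He reports $r$ with density $\chi(t,r)$ relative to $H_i$, and then uses the action rule $\alpha(\cdot\mid t,r,\cdot)$. With the remaining probability he leaves. Thus $\zeta(t)+\int\chi(t,r)H_i(dr)\le1$. Define

$$(K\phi)(r,y,a)=\zeta(r)\phi(r,y,a)+\int_T\int_A\phi(t,y,a')\,\alpha(da'\mid t,r,y,a)\,\chi(t,r)\,H_i(dt).$$

We call $K$ a *deviation* if $K1$ is bounded. It acts on the coordinate $x_i$, holding the other coordinates and all contracts fixed. The strategy yields the ex ante payoff $E[Ku_i]$. By (1), therefore, $E[Ku_i]\le Eu_i$ under a feasible mechanism.

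Fubini's theorem gives three further properties.

- Convex combinations and products of one member's deviations are deviations.
- Deviations of different members commute.
- If $\phi\ge0$ depends only on types, then so does $K\phi$, and $E[K\phi]\le E\phi$.

Each gain equals $E[(K-I)u_i]/H_i(\Theta)$ for a deviation $K$ in which only the types in $\Theta$ deviate. These types either leave, or report a draw from $H_i(\cdot\mid\Theta')$ and use $\alpha_l$.

### A.3 A Certificate for the Value

For the rest of this appendix $\Psi(b)=\psi(B)$. If $\lambda<\infty$, let $G=\max\{1,\lambda\}$. Otherwise let $1/G$ be the smallest positive probability of any member's type.

**Lemma 2.** *Fix $m_{-j}\in M_{-j}$ and $\eta>0$. After null sets of types are deleted, there are operators $L_i=\Lambda(K_i-I)$, with $\Lambda>0$ and $K_i$ a deviation of member $i$, and bounded nonnegative Borel functions $v(t)$, $\ell_i(t_i)$ and $e_i(x_i)$ with the following properties. First,*

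$$L_ic_i=\ell_i-e_i,\qquad Ev+\sum_iE\ell_i\le\operatorname{val}_j(m_{-j})+\eta.\tag{4}$$

*Second, for every admissible salary $w$,*

$$-w-\lambda w^-\le wL_i1,\qquad |L_i1|\le G.\tag{5}$$

*Third, with $e=\sum_ie_i$, the following holds pointwise for all $k\le n$, $b\ge0$ and $f\in F$:*

$$V\sigma-bf-\psi(b)-bL_kf\le v+e.\tag{6}$$

*Proof.* By Lemma 1(b), there is a $\nu$ such that no mechanism has payoff at least $\operatorname{val}_j+\eta/2$ and all gains of level $\nu$ at most $1/\nu$. Let $g(m)$ be the finite vector of these gains. The point $(0,\operatorname{val}_j+\eta)$ lies outside the closure of the convex set

$$\{(g,z):g\ge g(m)\text{ and }z\le\Pi(m)\text{ for some mechanism }m\}.$$

Separate the point strictly from this set. The idle mechanism shows that the coefficient on $z$ is nonzero. We obtain $\mu\ge0$ with $\Pi(m)-\mu\cdot g(m)\le\operatorname{val}_j+\eta$ for all $m$. Collecting each member's terms gives operators $L_i$ of the stated form such that

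$$E\Big[\pi-\sum_iL_iu_i\Big]\le\operatorname{val}_j+\eta\quad\text{under every mechanism.}\tag{7}$$

Delete the null cells. The function $L_i1$ is constant on each remaining cell. Adding a salary $w$ on one cell $\Theta$ to the idle mechanism changes the left side of (7) by $H_i(\Theta)(-w-\lambda w^--wL_i1)$. Since $w$ can be scaled up, the first inequality in (5) follows. It gives $L_i1\ge-1$, and also $L_i1\le\lambda-1$ if $\lambda<\infty$. If $\lambda=\infty$, the bound $L_i1\le G$ follows from $L_i1\ge-1$ and $E[L_i1]\le0$.

Let $v^*(t)$ be the supremum of $\pi-\sum_iL_iu_i$ over tasks, actions, stakes and measures, with zero salaries. It is bounded because $\psi$ is superlinear. The maximand is continuous in these choices, so a countable dense set of choices suffices and $v^*$ is Borel. Apply (7) to the mechanism that picks the best of the first $l$ choices at each $t$, and let $l\to\infty$. This gives $Ev^*\le\operatorname{val}_j+\eta$.

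Put $\ell_i(t_i)=\max_{y_i,a_i}L_ic_i$, $e_i=\ell_i-L_ic_i$ and $v=v^*-\sum_i\ell_i$. At the costless option $L_ic_i=\Lambda K_ic_i\ge0$, so $\ell_i\ge0$. Choosing zero stakes and each member's maximizer shows that $v\ge0$. Giving a stake to member $k$ alone yields (6). ∎

### A.4 A Square-Function Bound

**Lemma 3.** *Let $\tilde S(s)$, $s\ge0$, be a strongly continuous semigroup of contractions on a Hilbert space. Let $\tilde P(\tau)=\tau^{-1}\int_0^\tau\tilde S(s)\,ds$. For $0<\delta\le1/2$,*

$$\sum_{q\ge1}\big\|(\tilde P(\delta^q)-\tilde P(\delta^{q+1}))\phi\big\|^2\le27\|\phi\|^2.$$

*Proof.* By Sz.-Nagy (1953), every such semigroup is the compression of a strongly continuous unitary group on a larger Hilbert space. By the spectral theorem, it suffices to bound $\sum_q|a(\delta^q\xi)-a(\delta^{q+1}\xi)|^2$ by $27$ for real $\xi$, where $a(z)=\int_0^1\exp(\mathrm izs)\,ds$.

We have $|a(z)-1|\le|z|/2$ and $|a(z)|\le\min\{1,2/|z|\}$. The terms with $\delta^q|\xi|\le1$ sum to at most $4/3$. Those with $\delta^{q+1}|\xi|\ge1$ sum to at most $64/3$. At most one term remains, and it is at most $4$. ∎

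### A.5 Proof of Proposition 1

Upper semicontinuity follows from Lemma 1 and the compactness of $M_j$.

For lower semicontinuity, fix a mechanism $m$ that is optimal against $m_{-j}$. Let $m'_{-j}\in M_{-j}$ be at distance $d$ from $m_{-j}$. Apply Lemma 2 at $m'_{-j}$, with $\eta\le1$.

From now on, $E$ is expectation under $m$, while $\sigma$, $f$, $c_i$ and $u_i$ are evaluated against $m'_{-j}$. The letter $C$ denotes constants that depend only on the primitives and on $m$. Constants $C_\kappa$ may also depend on a parameter $\kappa\in(0,1]$. **No constant depends on $m'_{-j}$, on $\eta$, or on the objects supplied by Lemma 2.**

Let $S_i(s)=\exp(sL_i)$ and $\rho_i(s)=S_i(s)1$. For $\mathbf s\in[0,1]^n$, let $S(\mathbf s)=\prod_iS_i(s_i)$. Each $S_i(s)$ is a Poisson mixture of powers of $K_i$. It is therefore positive, and it does not raise the mean of a nonnegative function of types. Since $\rho_i'(s)=S_i(s)L_i1$, (5) gives

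$$\exp(-Gs)\le\rho_i(s)\le\exp(Gs).\tag{8}$$

No power of $K_i$ is profitable under $m$ against $m_{-j}$. Passing to $m'_{-j}$ changes $u_i$ by at most $d(1+B)$. Hence, for $\tau\le1$,

$$E[(S_i(\tau)-I)u_i]\le\varepsilon:=(1+\exp G)\,d\,E[1+B].$$

Write $\phi_0=V\sigma$ and $\phi_i=b_if_i$, where $(b_i,f_i)$ is the realized contract. Define

$$\Xi(\tau)=\sum_i\int_0^\tau E[S_i(s)e_i]\,ds<\infty.$$

By (4), $(S_i(\tau)-I)c_i=\int_0^\tau S_i(s)(\ell_i-e_i)\,ds$. Summing the approximate incentive constraints over members thus gives

$$\sum_iE[w_i(\rho_i(\tau)-1)]+\sum_iE[(S_i(\tau)-I)\phi_i]+\Xi(\tau)\le\tau\sum_iE\ell_i+n\varepsilon.\tag{9}$$

**Step 1: a pointwise bound.** Apply (6) to both $f$ and $1-f$. This gives $b|L_kf|\le v+e+\psi(b)+(1+G)b$. Replace $b$ by $b/\kappa$ and multiply by $\kappa$:

$$b|L_kf|\le\kappa(v+e)+C_\kappa(1+b^p).\tag{10}$$

**Step 2: performance changes slowly.** Let $\phi\in\{\phi_0,\dots,\phi_n\}$ and $\tau\le1$. Let $\mathbf s,\mathbf s'\in[0,\tau]^n$ and $h=\max_i|s_i-s'_i|>0$. We claim that

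$$E|S(\mathbf s)\phi-S(\mathbf s')\phi|\le C\kappa\,\Xi(\tau)+C_\kappa h.\tag{11}$$

For each $i$ take an interval of length $h$ in $[0,\tau]$ that contains $s_i$ and $s_i'$. One of its endpoints or its midpoint is at distance at least $h/4$ from both. We can therefore join $\mathbf s$ to $\mathbf s'$ by two segments in $[0,\tau]^n$, each with a displacement $\Delta$ satisfying $h/4\le|\Delta_i|\le h$ for every $i$.

Parametrize such a segment by $\mathbf s(z)$, $z\in[0,1]$. The derivative of $S(\mathbf s(z))\phi$ is $\sum_k\Delta_kS(\mathbf s(z))L_k\phi$. By (10), the change along the segment is at most

$$nh\int_0^1S(\mathbf s(z))\big[\kappa v+\kappa e+C_\kappa(1+B^p)\big]\,dz.$$

Take expectations. We have $E[S(\mathbf s(z))v]\le Ev\le V+1$ and $EB^p<\infty$. Since $e_i$ depends only on $x_i$, (8) gives $S(\mathbf s(z))e_i\le CS_i(s_i(z))e_i$. Since $e_i\ge0$ and $|\Delta_i|\ge h/4$,

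$$\int_0^1S_i(s_i(z))e_i\,dz\le\frac4h\int_0^\tau S_i(s)e_i\,ds.$$

This proves (11).

Insert (8) and (11) into (9). The result is $\Xi(\tau)\le n\varepsilon+C_\kappa\tau+C\kappa\,\Xi(\tau)$. Choosing one value of $\kappa$ with $C\kappa\le1/2$ gives

$$\Xi(\tau)\le C\tau\qquad\text{for }\varepsilon\le\tau\le1.\tag{12}$$

For such $\tau$, and again for every $\kappa\in(0,1]$, inequality (11) becomes

$$E|S(\mathbf s)\phi-S(\mathbf s')\phi|\le C\kappa\tau+C_\kappa\max_i|s_i-s_i'|.\tag{13}$$

**Step 3: one recipient and two time scales.** Fix $\kappa$. We first replace $v$ by a function with a uniform bound. Let $\Gamma=V+C_\kappa(1+B^p)$, with the constant from (10). Choose $R$ such that $E[\Gamma1_{\{\Gamma>R\}}]\le\kappa$. This $R$ does not depend on $m'_{-j}$ or on the certificate. Put $v_R=\min\{v,R\}$. Applying (6) and (10) with stake $B$ and measure $f_k$ gives

$$V\sigma-Bf_k-\psi(B)-BL_kf_k-e\ \le\ \min\{v,\kappa v+\Gamma\}\ \le\ v_R+\kappa v+\Gamma1_{\{\Gamma>R\}}.\tag{14}$$

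Take $0<\tau\le\delta\le1/2$ and $\tau'=\delta\tau$, and suppose that $\varepsilon\le\tau'$. Define

$$P_i(\tau)=\frac1\tau\int_0^\tau S_i(s)\,ds,\qquad W_k=P_k(\tau)\prod_{i\ne k}P_i(\tau'),\qquad\gamma_k=\frac{b_k}B,$$

with $\gamma_k=1/n$ when $B=0$. Apply $W_k$ to (14), multiply by $\gamma_k$, sum over $k$, and take expectations. The last two terms on the right contribute at most $C\kappa$. We estimate the other four parts in turn, using $\gamma_kB=b_k$.

*The principal's payoff.* By (8), and by (13) with its parameter set to one,

$$\sum_kE\big[\gamma_kW_k(V\sigma-Bf_k-\psi(B))\big]\ge E\Big[\phi_0-\sum_{k=1}^n\phi_k-\psi(B)\Big]-C\tau.$$

*The recipient's incentives.* We have $\tau W_kL_k=(S_k(\tau)-I)\prod_{i\ne k}P_i(\tau')$. The product only moves the other members' times, and by at most $\tau'$. Use (13) once at $s_k=\tau$ and once at $s_k=0$:

$$E\Big|W_kL_k\phi_k-\frac{(S_k(\tau)-I)\phi_k}{\tau}\Big|\le C\kappa+C_\kappa\delta.$$

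*The term $e$.* Let $J(\tau)=\sum_iE[(1-\gamma_i)P_i(\tau)e_i]$. By (12), $0\le J\le C$ on $[\varepsilon,1]$. By (8) and (12),

$$\sum_kE[\gamma_kW_ke]\le(1+C\tau)\sum_iE\big[\gamma_iP_i(\tau)e_i+(1-\gamma_i)P_i(\tau')e_i\big]\le\frac{\Xi(\tau)}\tau+J(\tau')-J(\tau)+C\tau.$$

*The term $v_R$.* The weights $\gamma_k$ may be correlated with types. We therefore compare each $W_k$ with the common operator $\prod_iP_i(\tau')$. All the averages $P_i$ are contractions of $L^1(H)$, so

$$\sum_kE[\gamma_kW_kv_R]\le Ev+Z(\tau),\qquad Z(\tau):=\sum_k\big\|(P_k(\tau)-P_k(\delta\tau))v_R\big\|_{L^1(H)}.$$

Together these estimates give

$$E\Big[\phi_0-\sum_{k=1}^n\phi_k-\psi(B)\Big]-\frac1\tau\sum_kE[(S_k(\tau)-I)\phi_k]\le Ev+\frac{\Xi(\tau)}\tau+J(\tau')-J(\tau)+Z(\tau)+C\kappa+C_\kappa\delta.\tag{15}$$

For the salaries, apply $P_i(\tau)$ to the first inequality in (5) and use (8):

$$-E[w_i+\lambda w_i^-]\le\frac1\tau E[w_i(\rho_i(\tau)-1)]+C\tau.\tag{16}$$

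Now add (15), the sum of (16) over $i$, and (9) divided by $\tau$. The terms in $\Xi$, $\rho_i$ and $(S_k(\tau)-I)\phi_k$ cancel. Because $\Psi(b)=\psi(B)$, what remains on the left is the principal's payoff. With (4),

$$\Pi_j(m,m'_{-j})\le\operatorname{val}_j(m'_{-j})+\eta+J(\delta\tau)-J(\tau)+Z(\tau)+C\kappa+C_\kappa\delta.\tag{17}$$

**Step 4: averaging over scales.** Let $Q$ be a positive integer and suppose that $\varepsilon\le\delta^{Q+1}$. Average (17) over $\tau=\delta,\delta^2,\dots,\delta^Q$. The terms in $J$ telescope, and their average is at most $C/Q$.

To bound $Z$, let $\tilde S(s)=\exp(-Gs)S_k(s)$ act on functions of types. It is positive, satisfies $\tilde S(s)1\le1$, and does not raise the mean of a nonnegative function. Hence $E(\tilde S(s)\phi)^2\le E[\tilde S(s)(\phi^2)]\le E\phi^2$. It is thus a contraction semigroup on $L^2(H)$, and it is strongly continuous because its generator is bounded. Its averages satisfy

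$$\|(P_k(\tau)-\tilde P(\tau))v_R\|_{L^1(H)}\le G\tau\,Ev.$$

Since $\|v_R\|_{L^2(H)}\le R$, Lemma 3 and the Cauchy–Schwarz inequality bound the average of $Z$ by $nR\sqrt{27/Q}+C\delta$.

The resulting bound no longer involves the certificate, so we may let $\eta\to0$. Also $|\Pi_j(m,m'_{-j})-\Pi_j(m,m_{-j})|\le Cd$. Therefore, whenever $\varepsilon\le\delta^{Q+1}$,

$$\operatorname{val}_j(m_{-j})\le\operatorname{val}_j(m'_{-j})+C\kappa+C_\kappa\delta+\frac{C(1+R)}{\sqrt Q}+Cd.$$

Choose $\kappa$ small, which fixes $R$ and $C_\kappa$. Then choose $\delta$ small and $Q$ large. The condition on $\varepsilon$ holds for all sufficiently small $d$. By Lemma 1(a), $\operatorname{val}_j$ is lower semicontinuous. ∎

### A.6 Proof of Theorem 1

Let $BR_j(m_{-j})$ be the set of feasible $m_j\in M_j$ that attain $\operatorname{val}_j(m_{-j})$. It is nonempty by Lemma 1(b). It is convex because gains and payoffs are affine in $m_j$.

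Suppose that profiles $m^\nu$ converge to $m$, with $m_j^\nu\in BR_j(m^\nu_{-j})$. By Lemma 1(a), $m_j$ is feasible against $m_{-j}$. By that lemma and Proposition 1,

$$\Pi_j(m)\ge\limsup_\nu\Pi_j(m^\nu)=\lim_\nu\operatorname{val}_j(m^\nu_{-j})=\operatorname{val}_j(m_{-j}).$$

So $\prod_jBR_j$ has a closed graph and nonempty convex values on $\prod_jM_j$. This is a nonempty compact convex subset of a locally convex Hausdorff space of signed measures. The Kakutani–Fan–Glicksberg theorem gives a fixed point. Since $\operatorname{val}_j$ is the supremum over all feasible mechanisms, the fixed point is an exact equilibrium. ∎

## Appendix B. Remaining Proofs

### B.1 The Rival

All the counterexamples have a single type and use the same rival. Team 2 has zero costs, and $y\in[0,1]$ is its first member's task. Its share is $\sigma_2=1-(y-g(a))^2$, where $g$ is a continuous function of team 1's actions with values in $[0,1]$. Unless stated otherwise, $F_j=\{\sigma_j,1-\sigma_j\}$.

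Principal 2 earns at most $VE\sigma_2$ by (2), and she can assign any task without pay. Every best response of hers therefore sets $y=Eg(a)$ almost surely. Thus no equilibrium exists if both of the following hold:

(i) against each fixed $y>0$, every best response of principal 1 has $Eg=0$;

(ii) against $y=0$, no best response of principal 1 has $Eg=0$.

### B.2 Proof of Theorem 2

Put $\psi(B)=\Psi(B,0,\dots,0)$, which is convex and nondecreasing. Symmetry and convexity give $\Psi(b)\le\psi(\sum_ib_i)$. Since $\Psi$ is not pooled, the inequality is strict at some $b^0$. By continuity we may take every $b_i^0>0$. Let $B^0=\sum_ib_i^0$ and $\omega_i=b^0_i/B^0$. Choose $V$ such that

$$\Psi(b^0)<V-B^0<\psi(B^0).$$

Member $i$ of team 1 chooses $a_i\in[0,1]$ at cost $b_i^0a_i$. Let $g(a)=\min_ia_i$. Let

$$\sigma_1=\Big(\sum_i\omega_ia_i^{-1/y}\Big)^{-y}\quad\text{if }y>0\text{ and }g(a)>0,$$

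and $\sigma_1=g(a)$ otherwise. Then $g\le\sigma_1\le(\min_i\omega_i)^{-y}g$, so $\sigma_1$ is continuous. The power mean inequality gives $\sigma_1\le\sum_i\omega_ia_i$.

At $y=0$, stakes $b^0$ in $\sigma_1$ with zero salaries make full effort feasible. The payoff is $V-B^0-\Psi(b^0)>0$. A feasible mechanism with $Eg=0$ earns at most zero by (2). This proves (ii).

Let $y>0$ and take any feasible mechanism. Member $i$ can multiply every recommended effort by $1-h$. By monotonicity and homogeneity this lowers $\sigma_1$ by at most $h\sigma_1$. Dividing his obedience constraint by $h$ and letting $h\to0$ gives

$$E[b_i\,a_i\partial_i\sigma_1]\ge b_i^0Ea_i,$$

where $a_i\partial_i\sigma_1$ is read as zero when $g(a)=0$. The terms $a_i\partial_i\sigma_1$ are nonnegative, and they sum to $\sigma_1$ by Euler's identity. With $b^*=\max_ib_i$, it follows that

$$E[b^*\sigma_1]\ge\sum_ib_i^0Ea_i\ge B^0E\sigma_1.$$

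Suppose that $E\sigma_1>0$. We have $\Psi(b)\ge\psi(b^*)\ge\sigma_1\psi(b^*)$. Use (2), and then Jensen's inequality under the law weighted by $\sigma_1$:

$$\Pi_1\le E\big[\sigma_1(V-B^0-\psi(b^*))\big]\le(V-B^0-\psi(B^0))\,E\sigma_1<0.$$

The idle mechanism does better. This proves (i). ∎

### B.3 Proof of Proposition 2

In each case let $\psi(B)=B^2$.

(a) Use the technology of Section B.2 with $n=2$, equal weights, costs $a_i/4$ and $V=1$. At $y=0$, stakes of $1/4$ earn $1/4$, which gives (ii).

Let $y>0$. Obedience now holds conditionally on the stakes $b$. Write $\bar a_i=E[a_i\mid b]$ and $\bar\sigma=E[\sigma_1\mid b]$. Then $b_iE[a_i\partial_i\sigma_1\mid b]\ge\bar a_i/4$. Also $\bar\sigma\le\sqrt{\bar a_1\bar a_2}$, because $\sigma_1\le\sqrt{a_1a_2}$. Where $\bar\sigma>0$, both stakes are positive and

$$\bar\sigma\ge\frac{\bar a_1}{4b_1}+\frac{\bar a_2}{4b_2}\ge\frac{\bar\sigma}{2\sqrt{b_1b_2}}\ge\frac{\bar\sigma}B.$$

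So $B\ge1$ there, and (2) gives $\Pi_1\le E[\sigma_1/2-B^2]\le-E\sigma_1/2$. This gives (i).

(b) Let $n=1$, $A=\{0,1\}$, $V=1$ and $\sigma_1=g=a$. Let the cost be $(\frac12+y)a$, and cap the pool at $1/2$. Effort is infeasible when $y>0$. It earns the principal $1/4$ when $y=0$.

(c) Modify (b) by removing the cap, setting the cost to $ya$, and letting $F_1$ consist of the constants $0$ and $1$. Effort is infeasible when $y>0$ and free when $y=0$.

(d) Let $n=2$, $A=\{0,1\}$, $V=1$, $g=a_1$ and $F_1=\{\sigma_1\}$. Let $\sigma_1=1$ if $a_2=1$, and $\sigma_1=(1-a_1)/2$ otherwise. The costs are $ya_1$ and $a_2/4$.

When $y>0$, the action $a_1=1$ is strictly dominated, which gives (i). When $y=0$, the profile $(1,1)$ with stakes $(0,1/4)$ earns $11/16$. If instead $a_1=0$ almost surely, obedience requires $E[b_2a_2]\ge Ea_2/2$. Hence $Eb_2^2\ge Ea_2/4$, and (2) gives $\Pi_1\le\frac12+\frac14Ea_2-Eb_2^2\le\frac12$. This gives (ii). ∎

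### B.4 Proof of Theorem 3

The mechanisms allowed in Section 7 form a compact convex set. On the product of these sets, gains and payoffs are continuous by the proof of Lemma 1(a).

Write $c_i^*=\max_tc_i(t,y_i^*)$, and let $s>0$ be the smallest slack in (3). Assigning $y^*$ with expected rewards $c_i^*$ is possible and feasible against any rivals, so best responses exist. By the argument of Section A.6, it remains to show that the value is lower semicontinuous.

Let $m$ be feasible against $m_{-j}$, and let $m'_{-j}$ be at distance $d$. If $d=0$, then $m$ remains feasible with the same payoff. Otherwise, suppose that $d$ is small enough that $\theta=2nVd/s<1$. Let $z_i(r)$ be the fall in member $i$'s interim expected reward after report $r$ when $m_{-j}$ is replaced by $m'_{-j}$. Then $|z_i|\le Vd$.

Define $m'$ as follows. With probability $1-\theta$, run $m$. With probability $\theta$, assign $y^*$ and give member $i$ the share whose expected value against $m'_{-j}$ is

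$$c_i^*+\frac s{2n}+\frac{1-\theta}\theta z_i(r_i).$$

This amount lies in $[c_i^*,c_i^*+s/n]$. The shares are therefore nonnegative and sum to at most one.

Under $m'$ and against $m'_{-j}$, type $t$'s payoff from report $r$ is

$$(1-\theta)D_i(t,r)+\theta\Big(c_i^*+\frac s{2n}-c_i(t,y_i^*)\Big),$$

where $D_i$ is his payoff under $m$ against $m_{-j}$. The second term is nonnegative and does not depend on $r$. So $m'$ is feasible against $m'_{-j}$. Its payoff tends to $\Pi_j(m,m_{-j})$ as $d\to0$. ∎
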